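\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{subthm}{Theorem}[thm]
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{dff}{Definition}

\title{Short Language Offsets Suffice for Perfect Multilinguality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilingual embedding space should preserve meaning within each language, keep translations close, and still tell its points apart. Bafna et al.\ (2026) proved that the least dimension in which this can be done for $L$ languages is $\Theta(\log L)$. Their proof rests on a packing problem with two-sided angular constraints and on quoted estimates for the measure of spherical caps. We give a proof that needs neither. If languages are marked by short offset vectors, then alignment holds whatever the directions of the offsets, and all required conditions follow from Pythagoras' theorem. The only other ingredient is that the volume of a ball in $\mathbb{R}^k$ scales as the $k$-th power of its radius. The proof also gives explicit constants: $\lceil\log_2 L\rceil+1$ extra dimensions always suffice, and at the resolution of the original numerical example, $7000$ languages fit in $13$ extra dimensions instead of $30$.
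\end{abstract}

\section{Introduction}

Models of fixed size tend to get worse as they are trained on more languages, an effect known as the \emph{curse of multilinguality} \citep{conneau}. \citet{bafna} asked whether the geometry of embedding spaces forces this effect, and showed that it does not. Starting from a concept space of dimension $D_Z$, they prove that a \emph{perfect multilingual space} for $L$ languages exists in dimension $D_Z+O(\log L)$, and that every such space has dimension $\Omega(\log L)$.

Their construction appends to each concept vector an offset that identifies the language. The offsets are at least as long as the concept vectors, so their directions must be far enough apart to distinguish languages, yet close enough together to keep translations aligned. This leads to packing small spherical caps inside a larger cap, and the count requires upper and lower estimates of cap measure in high dimension. A cap estimate is used again for the lower bound on dimension. A separate probabilistic argument gives a numerical bound for $7000$ languages.

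We keep the appended offsets and make two changes. First, we make the offsets so short that the \emph{whole sphere} on which they lie has diameter smaller than the gap between any two concepts. Alignment is then automatic, and the offsets only need to be separated. Second, we count points in solid balls, where a ratio of volumes is exactly a power of the ratio of radii. One more coordinate moves the points onto the sphere.

The resulting proof quotes no packing or measure estimate and appears in full in Sections~\ref{sec:suff} and~\ref{sec:nec}. It covers every resolution reached by the original proof, and the numerical bound follows by substitution.

\section{Background}

\paragraph{Dimension bounds for embedding spaces}
The definitions, the theorem, the direct sum construction, and the reduction of the lower bound to the translations of one concept are due to \citet{bafna}. Theirs is the only earlier proof that we know of. For top-$k$ retrieval with a margin, \citet[Theorem~1]{weller} bound the dimension from below by placing disjoint Euclidean balls around unit vectors. Our lower bound is the same classical argument.

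\paragraph{Appended offsets}
Offsets also appear in the theory of contrastive learning. Building on \citet{lee}, \citet{bangachev} synchronize $k$ modalities by appending $k-1$ modality-dependent coordinates to a shared spherical code.

\paragraph{Packing by volume}
Choosing separated points greedily goes back at least to \citet{gilbert}, and \citet{bafna} apply this idea inside a cap, with measure estimates from \citet{boroczky}. The two comparisons of ball volumes that we use instead are textbook material \citep[Section~4.2]{vershynin}. Adding a coordinate to equalize norms is also standard, for example in inner product search \citep{neyshabur}. None of these tools is new. Our contribution is the choice of offset length, and the observation that these tools then give the whole theorem.

\section{Conditions for Perfect Multilinguality}

We recall the setting of \citet{bafna}, in their notation.

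\paragraph{Preliminaries}
There is a nonempty set $\mathcal{C}$ of concepts and a set $\mathcal{L}=\{1,\dots,L\}$ of languages, with $L\ge2$. The reference space $Z$ consists of nonzero vectors $z_c\in\mathbb{R}^{D_Z}$, and comes with a constant $\gamma<1$ such that $\cos(z_c,z_{c'})<\gamma$ whenever $c\ne c'$. A multilingual space $X^L$ of dimension $D$ assigns a nonzero vector $x_{c,\ell}\in\mathbb{R}^D$ to each concept $c$ and language $\ell$.

\begin{dff}[Monolingual structure]\label{def:mono}
For all languages $\ell$ and concepts $c,c',d,d'$,
\[
\cos(z_c,z_{c'})\le\cos(z_d,z_{d'})
\iff
\cos(x_{c,\ell},x_{c',\ell})\le\cos(x_{d,\ell},x_{d',\ell}).
\]
\end{dff}

\begin{dff}[Cross-lingual alignment]\label{def:cross}
For all languages $\ell,m,n$ and concepts $c\ne c'$,
\[
\cos(x_{c,\ell},x_{c,m})>\cos(x_{c,\ell},x_{c',n}).
\]
\end{dff}

\begin{dff}[Non-degeneracy at resolution $\gamma_X<1$]\label{def:nondeg}
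For all $(c,\ell)\ne(d,m)$,
\[
\cos(x_{c,\ell},x_{d,m})<\gamma_X.
\]
\end{dff}

A space with all three properties is \emph{perfect at resolution $\gamma_X$}.

\paragraph{Norms}
Only cosines occur above, so any vector may be rescaled by a positive factor. We therefore take $\|z_c\|=1$ without loss of generality, and the results hold for fixed and variable norms alike. For two vectors of the same norm $R$,
\begin{equation}\label{eq:cos}
\cos(x,y)=1-\frac{\|x-y\|^2}{2R^2}.
\end{equation}

\section{The Dimension of Perfect Multilingual Spaces}

\subsection{Defining the minimum dimension}

Let $D^*(L,\gamma_X)$ be the least dimension of a space for $L$ languages that is perfect at resolution $\gamma_X$. As in \citet{bafna}, both $Z$ and $\gamma_X$ stay fixed while $L$ grows. Their upper bound provides some resolution independent of $L$, and their lower bound applies to every fixed resolution.

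\subsection{Theorem}

\begin{thm}[\citealp{bafna}, with an explicit range of resolutions]\label{thm:main}
Fix $Z$ and any $\gamma_X$ with $0<1-\gamma_X<\frac{1-\gamma}{2(3-\gamma)}$. Then $D^*(L,\gamma_X)=\Theta(\log L)$.
\end{thm}

The theorem has two halves. The first says how many dimensions are \emph{sufficient}.

\begin{subthm}\label{thm:suff}
For every $0<\varepsilon<1$ and every $L$, there is a perfect multilingual space with resolution and dimension
\[
\gamma_X=1-\varepsilon^2\,\frac{1-\gamma}{2(3-\gamma)},
\qquad
D=D_Z+\left\lceil\frac{\log L}{\log(1/\varepsilon)}\right\rceil+1 .
\]
In particular, $\varepsilon=1/2$ gives $D=D_Z+\lceil\log_2L\rceil+1$.
\end{subthm}

The second says how many are \emph{necessary}.

\begin{subthm}\label{thm:nec}
Let $\gamma_X<1$ and $\delta=\sqrt{2(1-\gamma_X)}$. Every space for $L$ languages that is perfect at resolution $\gamma_X$ has dimension
\[
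D\ge\frac{\log L}{\log(1+2/\delta)} .
\]
\end{subthm}

Each $\gamma_X$ in Theorem~\ref{thm:main} corresponds to an $\varepsilon\in(0,1)$ that does not depend on $L$, so the two halves imply Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:suff}}\label{sec:suff}

\paragraph{Construction}
Put $r=\sqrt{(1-\gamma)/2}$. By \eqref{eq:cos}, distinct concepts satisfy $\|z_c-z_{c'}\|>2r$. Take offsets $u_1,\dots,u_L$ of norm $r$ at pairwise distances greater than $\varepsilon r$, as supplied by Lemma~\ref{lem:offsets} below, and concatenate:
\[
x_{c,\ell}=z_c\oplus u_\ell .
\]

\paragraph{Distance decomposition}
All these vectors have norm $\sqrt{1+r^2}$. So by \eqref{eq:cos}, in $X^L$ as in $Z$, cosine is a strictly decreasing function of distance. Distances are given by Pythagoras' theorem:
\begin{equation}\label{eq:pyth}
\|x_{c,\ell}-x_{d,m}\|^2=\|z_c-z_d\|^2+\|u_\ell-u_m\|^2 .
\end{equation}

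\begin{lmm}\label{lem:mono}
$X^L$ has monolingual structure.
\end{lmm}
\begin{proof}
By \eqref{eq:pyth} with $\ell=m$, the distances within each language equal those in $Z$.
\end{proof}

\begin{lmm}
$X^L$ has cross-lingual alignment.
\end{lmm}
\begin{proof}
For $c\ne c'$, \eqref{eq:pyth} gives
\[
\|x_{c,\ell}-x_{c,m}\|=\|u_\ell-u_m\|\le 2r<\|z_c-z_{c'}\|\le\|x_{c,\ell}-x_{c',n}\|.\qedhere
\]
\end{proof}

\begin{lmm}
$X^L$ is non-degenerate at the stated resolution.
\end{lmm}
\begin{proof}
If $(c,\ell)\ne(d,m)$, one of the terms on the right of \eqref{eq:pyth} exceeds $\varepsilon^2r^2$. By \eqref{eq:cos}, the cosine is then less than $1-\frac{\varepsilon^2r^2}{2(1+r^2)}=\gamma_X$.
\end{proof}

\begin{lmm}\label{lem:offsets}
If $L\varepsilon^k\le1$, then $\mathbb{R}^{k+1}$ contains $L$ vectors of norm $r$ at pairwise distances greater than $\varepsilon r$.
\end{lmm}
\begin{proof}
Let $B$ be the ball of radius $r$ about the origin of $\mathbb{R}^k$. Choose $p_1,\dots,p_L\in B$ in turn, each outside the closed balls of radius $\varepsilon r$ about the earlier points. This is always possible, since those balls cover at most a fraction $(L-1)\varepsilon^k<1$ of the volume of $B$. Now set
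\[
u_\ell=p_\ell\oplus\sqrt{r^2-\|p_\ell\|^2}.
\]
Each $u_\ell$ has norm $r$, and appending a coordinate cannot decrease a distance.
\end{proof}

With $k=\lceil\log L/\log(1/\varepsilon)\rceil$, Lemmas~\ref{lem:mono}--\ref{lem:offsets} give a perfect space of dimension $D_Z+k+1$. This proves Theorem~\ref{thm:suff}.\qed

\paragraph{Thirteen extra dimensions for 7000 languages}
\citet[Appendix~A.3]{bafna} take $\gamma=0.9$ and unit offsets with cosines at most $0.99$, which corresponds to $\gamma_X=0.995$. They fit $7000$ languages in $30$ extra dimensions. In Theorem~\ref{thm:suff}, the same $\gamma$ and $\gamma_X$ give $\varepsilon^2=0.21$. Since $\varepsilon^{12}=(0.21^3)^2<10^{-4}<1/7000$, we may take $k=12$, so $13$ extra dimensions suffice.

\subsection{Proof of Theorem~\ref{thm:nec}}\label{sec:nec}

\begin{proof}
Take one concept and normalize its $L$ translations. By non-degeneracy and \eqref{eq:cos}, these unit vectors are more than $\delta$ apart. The balls of radius $\delta/2$ about them are therefore disjoint, and all lie in the ball of radius $1+\delta/2$ about the origin. Comparing volumes gives $L(\delta/2)^D\le(1+\delta/2)^D$, that is, $L\le(1+2/\delta)^D$.
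\end{proof}

For fixed $Z$, the additive form $D=D_Z+\Omega(\log L)$ follows too. Once $L\ge(1+2/\delta)^{2D_Z}$, subtracting $D_Z$ removes at most half of the lower bound.

\section{Conclusion}

A perfect multilingual space can be made from $L$ copies of the concept space, each shifted orthogonally by less than half the gap between concepts. Shifting preserves monolingual structure, and short shifts cannot break alignment. The only remaining task is to keep $L$ points a fixed distance apart in a ball. Comparing volumes shows that this takes $\Theta(\log L)$ dimensions.

\section*{Limitations}

\paragraph{Constants}
The constants in the two bounds do not match, and we do not claim that $13$ is optimal. As in the original proof, the resolution of the construction tends to $1$ as $\gamma$ does, and the additive lower bound is not shown to be uniform in $D_Z$.

\paragraph{Scope}
We use the model of \citet{bafna} unchanged, including its assumption that all languages share one concept space. We do not revisit their experiments, and the proof says nothing about which spaces training will find.

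\appendix
\section{Comparison of resolutions}

This appendix is not part of the proof. It checks that short offsets lose no resolution relative to the original argument.

\citet[Appendix~A.1]{bafna} reduce to $0<\gamma<1$ and use unit offsets with pairwise cosines below $\rho$, where $\rho<1$ and $\arccos\rho<\frac12\arccos\gamma$. Their resolution is $\gamma_X=(1+\rho)/2$. Put $s=\sqrt{(1+\gamma)/2}$. The half-angle formula gives $\rho>s$, and $s>1/2$. Hence
\[
0<1-\gamma_X<\frac{1-s}{2}=\frac{1-\gamma}{4(1+s)}<\frac{1-\gamma}{6}<\frac{1-\gamma}{2(3-\gamma)} .
\]
Every such $\gamma_X$ thus lies in the range of Theorem~\ref{thm:main}.

\end{document}
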